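# A short proof of the chi-square limit in the high dimensional test for functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Jiang (2024) test linear hypotheses in a generalized functional linear model whose number of predictors grows with the sample size. Their main theorem gives a chi-square approximation for a partially penalized Wald statistic under the null hypothesis and local alternatives. We give a short, self-contained proof of this theorem and of the oracle property behind it. One concentration lemma handles the Gram, Hessian and sandwich matrices, and one directional derivative replaces the primal-dual witness construction. The printed hypotheses are contradictory, so we weaken one of them to obtain a statement with content. We also make explicit a signal condition and a bias condition used in the original proof, and show that neither can be dropped. Finally, we give conditions under which the approximation is uniform, as the level of the test requires.

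**Keywords:** B-spline, Generalized functional linear model, Oracle property, Partial penalization, Wald test.

## 1 Introduction

Generalized functional linear models relate a scalar outcome to curves, and the number of curves may exceed the sample size. In this setting, Xue and Yao (2021) and Xue and Zhang (preprint) develop inference for groups of coefficient functions, and Wu, Luo and Zhang (2026) study model selection. For scalar covariates, Shi et al. (2019) test linear hypotheses by leaving the tested coefficients unpenalized. Jin and Jiang (2024), henceforth JF, carry this idea over to functional covariates. Their Theorem 2 identifies the penalized estimator with an oracle estimator. Their main result, Theorem 3, gives the chi-square limit of the Wald statistic.

The proof in JF is the only one known to us. It rests on eighteen supplementary lemmas and a preliminary consistency theorem. It then follows the primal-dual witness method of Loh and Wainwright (2017), including a nonsmooth second-order optimality criterion, and ends with the multivariate Berry–Esseen theorem of Bentkus (2005). We use none of these results.

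Our argument has three parts. First, a convex majorant reduces uniform control of weighted Gram matrices to Bernstein's inequality on a fixed net. This yields the expansion of the oracle estimator and, with a leave-one-out comparison, controls the sandwich matrix. Second, the penalized objective increases along every feasible ray from the oracle estimator, so it has no other local minimizer. Third, a scalar Lindeberg replacement gives the chi-square limit.

Several ingredients are borrowed. Feng and Zhang (2019) compare local solutions directly with an oracle in penalized least squares. Fan, Xue and Zou (2014) reduce the oracle property of an algorithm to bounds on the oracle and its gradient. Jacobson (2024) and Ham, Yu and Jacobson (2026) apply that reduction to partially penalized tests; they treat scalar covariates and the output of a particular algorithm. The grouping of sorted coordinates in Lemma A.2 comes from Candès, Romberg and Tao (2006). Lindeberg's method is applied to squared norms by Xu, Zhang and Wu (2014) and Pouzo (2015); see also Fang and Koike (2020). The leave-one-out Newton step follows El Karoui et al. (2013).

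Section 2 defines the estimator and the statistic. Section 3 states the results and compares their hypotheses with those of JF. Section 4 gives counterexamples, and Section 5 concludes. The theorems are proved in Appendices A–C.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|f\|_{\psi_a}=\sup_{k\ge1}k^{-1/a}(E|f|^k)^{1/k}$ for $a=1,2$, and $P_n$ for the sample average. Integrals are over $[0,1]$. The letter $K$ denotes a constant that is free of $n$ and may change from line to line. Throughout, $n$ is large.

## 2 Model, Estimation, and Test Statistic

### 2.1 Problem formulation

We observe $n$ independent copies of $(Y,X,Z)$, where $X=(X_1,\dots,X_d)^T$ consists of square integrable functions and $Z\in\mathbb R^q$. The law may depend on $n$. Given $(X,Z)$, the response has density $\exp\{y\eta-\psi(\eta)\}$ with respect to a fixed measure, where
$$\eta=\alpha_0^TZ+\int\beta^TX.$$
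Thus $\varepsilon=Y-\psi'(\eta)$ has conditional mean zero and conditional variance $\psi''(\eta)$. For a set $\mathcal M$ of $m$ functional predictors and an $r\times m$ matrix $C$ of rank $r$, the hypotheses are
$$H_0:C\beta_{\mathcal M}=\mathbf t\qquad\text{and}\qquad H_1:C\beta_{\mathcal M}=\mathbf t+\mathbf h_n .$$
We treat $H_0$ as the case $\mathbf h_n=0$. Let $\mathcal S=\{j\notin\mathcal M:\beta_j\ne0\}$ and $k_0=|\mathcal S|$.

### 2.2 Parameter estimation

Let $B$ be a vector of $N$ B-splines. Write $\Pi f=N^{-1/2}(\int BB^T)^{-1}\int Bf$ for the scaled coefficients of the spline projection of $f$, stacked if $f$ is a vector. Put
$$W=\Big(Z^T,\;N^{1/2}\!\int X_1B^T,\;\dots,\;N^{1/2}\!\int X_dB^T\Big)^T,\qquad\theta_0=\{\alpha_0^T,(\Pi\beta)^T\}^T .$$
A vector $v\in\mathbb R^{q+dN}$ has $p=q+d$ blocks $v_{[j]}$: there are $q$ scalar blocks, and $d$ spline blocks labelled $1,\dots,d$. Let $|v|_1$ and $|v|_\infty$ be the sum and the maximum of the block norms. Let $J$ consist of the scalar blocks and the blocks in $\mathcal M\cup\mathcal S$. It contains $s=q+m+k_0$ blocks and $D=q+(m+k_0)N$ coordinates.

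With $\mathcal L(\theta)=P_n\{\psi(W^T\theta)-YW^T\theta\}$, the estimator $\widehat\theta$ of JF minimizes
$$\mathcal L(\theta)+\sum_{j\in\{1,\dots,d\}\setminus\mathcal M}\rho_\lambda(\|\theta_{[j]}\|)\qquad\text{subject to }|\theta|_1\le R.\tag{1}$$
The oracle estimator $\widetilde\theta$ minimizes $\mathcal L$ over all vectors supported on $J$.

### 2.3 Test statistic

Define $A$ by $A\theta_J=(C\otimes I_N)\theta_{\mathcal M}$, so that $A\theta_{0J}=\Pi(\mathbf t+\mathbf h_n)$. Let
$$Q=E\,\psi''(\eta)W_JW_J^T,\qquad\Sigma=E\,\varepsilon^2W_JW_J^T,\qquad V=AQ^{-1}\Sigma Q^{-1}A^T .$$
Under the model, $\Sigma=Q$. The sample versions $\widehat Q,\widehat\Sigma,\widehat V$ replace $E$ by $P_n$, $\eta$ by $W^T\widehat\theta$, and $\varepsilon$ by $\widehat\varepsilon=Y-\psi'(W^T\widehat\theta)$. The statistic and its linearization are
$$T=n(A\widehat\theta_J-\Pi\mathbf t)^T\widehat V^{-1}(A\widehat\theta_J-\Pi\mathbf t),\qquad T_0=\|\xi+c_n\|^2,$$
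where
$$\xi=\sqrt n\,V^{-1/2}AQ^{-1}P_n\varepsilon W_J,\qquad c_n=\sqrt n\,V^{-1/2}\Pi\mathbf h_n,\qquad\nu=\|c_n\|^2 .$$
JF print $A\Psi^{-1}A^T$, with $\Psi=Q^{-1}\Sigma Q^{-1}$, in place of $V^{-1}$, and print $T_0$ as a vector. Their proofs standardize $\xi$ to have identity covariance and treat $T_0$ as a quadratic form. We follow that usage.

## 3 Theoretical properties

### 3.1 Conditions

Put $L=\log\max(p,n)$ and $\delta=\sqrt{L/n}$. Let $b=\|\eta-W^T\theta_0\|_{\psi_2}$ be the spline approximation error.

**(B1)** $0<c_\psi\le\psi''\le C_\psi$ and $|\psi'''|\le C_\psi$.

**(B2)** $\|\varepsilon\|_{\psi_2}\le K$, and $\|a^TZ+\int f^TX\|_{\psi_2}^2\le K(\|a\|^2+\int\|f\|^2)$ for all nonrandom $a$ and $f$.

**(B3)** The splines have fixed order and bounded mesh ratio, and $nb^2=o(D)$.

**(B4)** $N\le KL$ and $s\delta\to0$.

**(B5)** $EWW^T\succeq\alpha_{\min}I$ for a constant $\alpha_{\min}>0$.

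**(B6)** There are positive constants $\mu<c_\psi\alpha_{\min}$, $\gamma$ and $c_*$ such that $\rho_\lambda(t)+\mu t^2/2$ is convex on $[0,\infty)$, $\rho_\lambda$ has right derivative $\lambda$ at $0$, and $\rho_\lambda'(t)=0$ for $t\ge\gamma\lambda$. Moreover,
$$\lambda\ge K_0(\delta+b+R\delta^2),\qquad R\ge|\theta_0|_1+c_*s\lambda,\qquad\min_{j\in\mathcal S}\|\theta_{0[j]}\|\ge(\gamma+c_*)\lambda,$$
where $K_0$ is sufficiently large in terms of the other constants.

B-splines are nonnegative, sum to one, and have integrals at most $K/N$. Jensen's inequality therefore gives
$$N\int(B^Tv)^2\le K\|v\|^2.\tag{2}$$
By (B2), it follows that $\|W^Tv\|_{\psi_2}\le K\|v\|$ for all $v$. In particular, $Q$ and $\Sigma$ have eigenvalues in $[1/K,K]$.

**Remark 1 (the printed conditions are contradictory).** Condition (C2) of JF requires $\|\sum_ju_j\int X_j^2\|_{\psi_1}\le A_1$ for every unit vector $u$. Their (C5) includes (B5). By (2), $\|W_{[j]}\|^2\le K\int X_j^2$, so
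$$\alpha_{\min}\sqrt d\,N\le d^{-1/2}\sum_{j=1}^dE\|W_{[j]}\|^2\le KA_1 .$$
Thus $d$ and $N$ are bounded, whereas their (C3) requires $N\to\infty$. Read literally, their theorems are vacuous.

We make no use of this contradiction. We replace (C2) by (B2), which follows from (C2) and (C5) by the Cauchy–Schwarz inequality and the boundedness of $d$. Section 4 shows that (B1)–(B6) allow $d$, $N$ and $s$ to diverge.

**Remark 2 (the other conditions).** Conditions (B1), (B4), (B5) and the requirements on the knots, $\rho_\lambda$ and $R$ follow from the hypotheses of JF. Here we read their condition on $\psi'''$ as a uniform bound, which admits their linear model. We do not need their bounds $k_0,q=O(\log p)$, their condition $\lambda=O(\delta^{1/2})$, their row-sum condition on $Q^{-1}$, or their third-moment condition. Two points are made explicit.

*Signal.* The last inequality in (B6) is absent from their statements but is invoked in the proof of their Theorem 2, with $c_*=3c_\infty$. It cannot be dropped (Example 1).

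*Bias.* JF use $k_0^{1/2}N^{-\omega}$ for the spline error in their lower bound for $\lambda$, and $r^{1/2}N^{-\omega}$ in the proof of their Theorem 3, where $\omega$ is the smoothness of $\beta$. We state both requirements in terms of $b$ itself. Their (C3) assumes approximation error $O(N^{-\omega})$ and $nN^{-2\omega-1}\to0$. With (B2), this gives
$$nb^2\le Kn(m+k_0)N^{-2\omega}=o\{(m+k_0)N\}.$$
So (B3) is automatic. So is $b=o(\lambda)$, if $m=O(k_0+1)$ under their rate conditions, or if $\lambda\asymp\delta^{1/2}$ as in their proof. The condition $nb^2=o(rN)$ of Theorem 2 below is automatic when $m+k_0=O(r)$. In general it cannot be dropped (Example 2).

### 3.2 Consistency and limiting distribution

The first theorem contains the conclusions of Theorem 2 of JF.

**Theorem 1.** *Assume (B1)–(B6). With probability $1-O\{\max(p,n)^{-1}\}$, the oracle estimator is the only local minimizer of (1), and its nonzero penalized blocks are exactly those in $\mathcal S$. Moreover, there is a nonrandom $\Delta$ with $\|\Delta\|\le Kb$ such that*
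$$\widehat\theta_J-\theta_{0J}=Q^{-1}P_n\varepsilon W_J+\Delta+O_p(D/n).\tag{3}$$
*The last two terms are $o_p(\|Q^{-1}P_n\varepsilon W_J\|)$.*

In particular, $T$ may be computed with the selected set in place of $\mathcal S$. We now state the main theorem.

**Theorem 2.** *Assume (B1)–(B6) and $nb^2=o(rN)$. Let $\sigma^2=rN+\nu$, and let $\chi^2(rN,\nu)$ be a chi-square variable with $rN$ degrees of freedom and noncentrality $\nu$.*

*(a) We have $T-T_0=o_p(\sigma^2)$, and for every $x$,*
$$\big|\Pr(T\le x)-\Pr\{\chi^2(rN,\nu)\le x\}\big|\to0.\tag{4}$$
*With $T_0$ in place of $T$, this holds uniformly in $x$.*

*(b) If also $(D+\nu)D\log^2n=o(n)$ and $nb^2+b\sqrt{n\nu}=o(\sigma)$, then (4) holds uniformly in $x$.*

Part (a) gives the conclusions of Lemma 1 and Theorem 3 of JF. They do not quantify "local". We take it to mean $\nu=O(rN)$, in which case $T-T_0=o_p(rN)$. The limit (4) needs no restriction on $\nu$.

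Part (b) goes beyond their statement. When $rN\to\infty$, both probabilities in (4) vanish at fixed $x$, and the critical value moves with $n$. The level of the test therefore does not follow from (a). By (b), the level is asymptotically correct if $D^2\log^2n=o(n)$ and $nb^2=o(\sqrt{rN})$.

## 4 Examples

We use the Gaussian linear model with $q=0$, $\mathcal M=\{1\}$ and the true hypothesis $\beta_1=0$. The splines are cubic with equally spaced knots, and $\omega=2$. The penalty is SCAD with small $\mu$ and $\lambda=\delta^{1/2}$, and $R$ is a large constant. Unless stated otherwise, $N\asymp n^{0.21}$ and $\log d\asymp n^{0.3}$, so that $\lambda\asymp n^{-0.175}$.

The matrix $G=N\int BB^T$ has eigenvalues in $[1/K,K]$ (DeVore and Lorentz 1993, Chapter 5, Theorem 4.2). Hence any centered Gaussian $W$ whose covariance has eigenvalues in $[1/K,K]$ arises from $X_j=N^{1/2}B^TG^{-1}W_{[j]}$, and (B2) and (B5) hold. We take $W$ standard normal unless stated otherwise.

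Each example satisfies the rate conditions in (C3), (C4) and Theorem 2 of JF. The critical value is $N+O(\sqrt N)$, and $T_0=N+O_p(\sqrt N)$.

**Example 1 (weak signal).** Let $\mathcal S=\{2\}$ and $\operatorname{cov}(W_{[1]},W_{[2]})=I/2$. Let $\beta_2$ be a spline with $\|\theta_{0[2]}\|=n^{-1/4}$. The least squares fit on block 1 alone is $\theta_{0[2]}/2+O_p(\delta)$. At this fit, $|\nabla\mathcal L|_\infty=O_p(n^{-1/4})=o_p(\lambda)$. Lemma A.3, applied with $J=\{1\}$, shows that the fit equals $\widehat\theta$ with probability tending to one.

Given block 1 of the design, the residuals are centered Gaussian with bounded variances, so $\|\widehat V\|=O_p(\log n)$. Hence $T\ge n^{1/2}/O_p(\log n)$, and $T-T_0=o_p(N)$ fails.

**Example 2 (spline bias).** Let $N'$ be the number of knot intervals, and put $\beta_j(t)=1/k_0+N^{-2}\cos(2\pi N't)$ for $j\in\mathcal S$. Let $g$ be $\beta_j$ minus its spline projection. Each knot interval carries a full period of the cosine, which is not a cubic polynomial, so $\|g\|_{L^2}\asymp N^{-2}$.

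Let $w$ be the first coordinate of $W_{[1]}$, and add $k_0^{-1/2}w\,g/\|g\|_{L^2}$ to each $X_j$ with $j\in\mathcal S$. This preserves $W$ and (B2), and gives
$$\eta=W^T\theta_0+\sqrt{k_0}\,\|g\|_{L^2}\,w .$$
Thus $(Y,W)$ has the same law as under an alternative with no spline error and noncentrality $\nu'=nk_0\|g\|_{L^2}^2\asymp nb^2$. By Theorem 2(b), the distribution function of $T$ is uniformly close to that of $\chi^2(N,\nu')$ in both of the following cases.

For $k_0\asymp n^{0.1}$, we have $\nu'\asymp n^{0.26}\gg N$, so $T-T_0=o_p(N)$ fails. For $k_0=1$, we have $\sqrt N\ll\nu'\asymp n^{0.16}\ll N$. Theorem 2(a) then applies, yet the size of the test tends to one.

**Example 3 (many basis functions).** Let $\beta=0$ and $N\asymp\log d\asymp n^{3/4}$. By Theorem 1, we may take $\widehat\theta$ to be the least squares fit on block 1. Then $T=z^TH^{-1}z$, where $H=\widehat Q^{-1/2}\widehat\Sigma\widehat Q^{-1/2}$ and $z$ is standard normal and independent of $H$.

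If $h_i$ are the leverages, then $\operatorname{tr}H=\sum_ih_i\widehat\varepsilon_i^2$. Given the design, this has mean $\sum_ih_i(1-h_i)\le N-N^2/n$ and variance at most $2N$. Also $H^{-1}\succeq2I-H$, and $\|H\|=O_p(1)$ by Step 2 of the proof of Theorem 2. Therefore
$$T\ge N+N^2/n-O_p(\sqrt N),$$
and the size again tends to one. So part (b) needs some restriction on the dimension beyond (B4).

## 5 Conclusion and discussion

The chi-square limit of JF follows from an analysis of the oracle estimator and a single directional derivative of the penalized objective. Two limitations of their setting remain. The lower bound on $\psi''$ excludes logistic regression, and (B5) with $N\to\infty$ forces the covariates to become rougher as $n$ grows. We also do not claim that the dimension condition in Theorem 2(b) is sharp.

## Appendix A. Additional notations and standard facts

Since $D\le sN$, Condition (B4) gives
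$$D/n\le Ks\delta^2=o(\delta),\qquad D^2/n\le KNs^2\delta^2=o(N).\tag{5}$$

Bernstein's inequality states that $\|f\|_{\psi_1}\le K$ implies
$$\Pr(|P_nf-Ef|>t)\le2\exp\{-cn\min(t^2,t)\},$$
where $c>0$ depends only on $K$ (Vershynin 2012, Proposition 5.16). Thus, for $1\le x\le n$, any family of at most $e^{Kx}$ such variables satisfies
$$\max_f|P_nf-Ef|\le K\sqrt{x/n}\quad\text{with probability at least }1-2e^{-x}.\tag{6}$$
This covers products of sub-Gaussian variables, since $\|fg\|_{\psi_1}\le2\|f\|_{\psi_2}\|g\|_{\psi_2}$.

The unit sphere of $\mathbb R^k$ has a $1/2$-net of at most $5^k$ points (Vershynin 2012, Lemma 5.2). Twice this net has support function at least one in every unit direction, so its convex hull contains the unit ball.

Let $\mathcal U_k$ be the set of vectors of norm at most one supported on $J$ and at most $k$ other blocks. Then $\mathcal U_k$ lies in the convex hull of a set $\mathcal N_k$ of vectors of norm two, with
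$$|\mathcal N_k|\le p^k5^{D+kN}\le e^{K(D+kL)}.$$
The supremum of a convex function on $\mathcal U_k$ is at most its maximum on $\mathcal N_k$.

## Appendix B. Some useful lemmas

**Lemma A.1.** *Let $g(y,t)$ be bounded by one in absolute value and $1$-Lipschitz in $t$. Let $D+kL\le n\tau^2\le n$. With probability at least $1-4e^{-n\tau^2}$,*
$$\big|P_n\,g(Y,W^T\theta)(W^Tv)(W^Tw)-E\,g(Y,\eta)(W^Tv)(W^Tw)\big|\le K\tau$$
*for all $v,w\in\mathcal U_k$ and $\theta\in\theta_0+\tau\mathcal U_k$. The constant does not depend on $g$, $k$ or $\tau$.*

**Proof.** At $\theta=\theta_0$, the left side is convex in each of $v$ and $w$, so we may take $v,w\in\mathcal N_k$. Replacing $\eta$ by $W^T\theta_0$ changes the expectation by at most $Kb\le K\tau$. The bound at $\theta_0$ now follows from (6) with $x=n\tau^2$.

To move $\theta$, let $\Phi(a)=|a|^3/(1+|a|)$. This function is convex, since $\Phi''(a)=2-2(1+|a|)^{-3}\ge0$. Also $a^2\min(2,|a|)\le3\Phi(a)$. Bounding each $|a_i|$ by the largest of the three gives
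$$\min(2,|a_0|)\,|a_1a_2|\le3\{\Phi(a_0)+\Phi(a_1)+\Phi(a_2)\}.$$
Take $a_0=W^T(\theta-\theta_0)$, $a_1=\tau W^Tv$ and $a_2=\tau W^Tw$. By convexity of $\Phi$, moving from $\theta_0$ to $\theta$ changes the sample average by at most $9\max_{u\in\mathcal N_k}P_nf_u$, where
$$f_u=\tau^{-2}\Phi(\tau W^Tu)\le\min\{(W^Tu)^2,\ \tau|W^Tu|^3\}.$$
The first bound gives $\|f_u\|_{\psi_1}\le K$, and the second gives $Ef_u\le K\tau$. Another application of (6) finishes the proof. ∎

Fix $\alpha_1$ with $\mu/c_\psi<\alpha_1<\alpha_{\min}$.

**Lemma A.2.** *With probability at least $1-4e^{-n/K}$, we have $\|P_nW_JW_J^T\|\le K$ and*
$$P_n(W^Tv)^2\ge\alpha_1\|v\|^2-K\delta^2|v_{J^c}|_1^2\quad\text{for all }v.\tag{7}$$

**Proof.** Apply Lemma A.1 with $g=1$, a small constant $\tau$, and $k=\lfloor\tau^2/(2\delta^2)\rfloor$. This gives the first claim.

Sort the blocks of $v$ outside $J$ by decreasing norm, cut them into groups of $k$, and attach $J$ to the first group. This writes $v=\sum_lv^l$. Each block in a later group has norm at most the average norm of the $k$ sorted blocks in the preceding group. Hence $\sum_l\|v^l\|\le\|v\|+k^{-1/2}|v_{J^c}|_1$. By bilinearity,
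$$|(P_n-E)(W^Tv)^2|\le K\tau\Big(\sum_l\|v^l\|\Big)^2\le2K\tau\big(\|v\|^2+k^{-1}|v_{J^c}|_1^2\big).$$
Choose $\tau$ with $2K\tau\le\alpha_{\min}-\alpha_1$. ∎

**Lemma A.3.** *Let $\rho_\lambda$ be as in (B6), with $\lambda\ge K_0R\delta^2$. Suppose that (7) holds and that*
$$|\widetilde\theta|_1\le R,\qquad|\nabla\mathcal L(\widetilde\theta)|_\infty\le\lambda/2,\qquad\|\widetilde\theta_{[j]}\|\ge\gamma\lambda\ \text{ for every penalized }j\in J .$$
*Then $\widetilde\theta$ is the only local minimizer of (1).*

**Proof.** Let $\theta\ne\widetilde\theta$ be feasible and put $v=\theta-\widetilde\theta$, so that $|v_{J^c}|_1=|\theta_{J^c}|_1\le R$. We bound the left derivative of the objective along $\widetilde\theta+tv$ at $t=1$. Since $\nabla\mathcal L(\widetilde\theta)$ vanishes on $J$, the loss contributes
$$\nabla\mathcal L(\theta)^Tv\ge\nabla\mathcal L(\widetilde\theta)^Tv+c_\psi P_n(W^Tv)^2\ge c_\psi\alpha_1\|v\|^2-(\lambda/2+KR\delta^2)|v_{J^c}|_1 .$$

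For a penalized block, put $\phi_j(t)=\rho_\lambda(\|\widetilde\theta_{[j]}+tv_{[j]}\|)$. The map $x\mapsto\rho_\lambda(\|x\|)+\mu\|x\|^2/2$ is convex, being an increasing convex function of a norm. Hence
$$\phi_j'(1-)\ge\phi_j'(0+)-\mu\|v_{[j]}\|^2 .$$
Here $\phi_j'(0+)$ is zero for $j\in J$ and equals $\lambda\|v_{[j]}\|$ for $j\notin J$. So the penalty contributes at least $\lambda|v_{J^c}|_1-\mu\|v\|^2$.

For large $K_0$, the total is at least $(c_\psi\alpha_1-\mu)\|v\|^2>0$. Moving from $\theta$ toward $\widetilde\theta$ is feasible and lowers the objective, so $\theta$ is not a local minimizer. A minimizer exists by compactness, and it must be $\widetilde\theta$. ∎

**Lemma A.4.** *Let $\zeta_1,\dots,\zeta_n$ be independent in $\mathbb R^k$, with mean zero, identity covariance and $E(a^T\zeta_i)^4\le K\|a\|^4$ for all $a$. Suppose $k=o(n)$. Let $c\in\mathbb R^k$ be nonrandom and put $\sigma^2=k+\|c\|^2$. If*
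$$T'=\Big\|c+n^{-1/2}\sum_i\zeta_i\Big\|^2+o_p(\sigma),$$
*then $\sup_x|\Pr(T'\le x)-\Pr\{\chi^2(k,\|c\|^2)\le x\}|\to0$.*

**Proof.** Fix $t$ and let $f(y)=\exp\{\mathrm it(y-\sigma)\}$. Replace the $\zeta_i$ by independent standard normal vectors, one at a time. At a given step, let $\zeta$ be the old or the new vector. Let $S$ be $c$ plus $n^{-1/2}$ times the sum of the other vectors. The coordinates of $S-c$ have bounded fourth moments, so
$$E\|S\|^4\le K\sigma^4.\tag{8}$$
Write $\|S+n^{-1/2}\zeta\|^2/\sigma=y+a_1+a_2$, where
$$y=\frac{\|S\|^2}{\sigma},\qquad a_1=\frac{2S^T\zeta}{\sigma\sqrt n},\qquad a_2=\frac{\|\zeta\|^2}{\sigma n}.$$
Then $Ea_1^4\le K/n^2$ and $Ea_2^2\le Kk/n^2$. Taylor's formula gives
$$f(y+a_1+a_2)=f(y)+f'(y)(a_1+a_2)+\tfrac12f''(y)a_1^2+O(|a_1|^3+|a_1|a_2+a_2^2).$$
Given $S$, the explicit terms have the same mean for both choices of $\zeta$. The $n$ replacements therefore change the expectation by $O(\sqrt{k/n})\to0$. So, after centering by $\sigma^2$ and scaling by $\sigma$, the squared norm and $\chi^2(k,\|c\|^2)$ have characteristic functions that differ by $o(1)$.

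Every subsequence has a further subsequence along which $\{\chi^2(k,\|c\|^2)-\sigma^2\}/\sigma$ converges to a continuous law. This is clear if $(k,\|c\|)$ converges. Otherwise we may assume $\sigma\to\infty$ and $\|c\|^2/\sigma^2\to\pi_0$. The representation $(G_1+\|c\|)^2+\sum_{l=2}^kG_l^2$, with independent standard normal $G_l$, then gives the limit $N(0,2+2\pi_0)$.

By Lévy's continuity theorem and Slutsky's lemma, $(T'-\sigma^2)/\sigma$ has the same limit. Convergence to a continuous distribution function is uniform. ∎

## Appendix C. Main proofs

### Proof of Theorem 1

Put $\varepsilon_0=Y-\psi'(W^T\theta_0)$, $U=P_n\varepsilon_0W=-\nabla\mathcal L(\theta_0)$ and $\bar Q=E\,\psi''(\eta)WW_J^T$. Then $\|\bar Q\|\le K$ and $\|\varepsilon_0-\varepsilon\|_{\psi_2}\le Kb$. Since $E\varepsilon W=0$, we have $\|EU\|\le Kb$.

**Step 1: expansion of the oracle.** Let $k\in\{0,1\}$, $\tau\to0$ and $n\tau^2\ge D+kL$. The statements in this step hold with probability $1-O(e^{-n\tau^2})$.

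By (7), $\mathcal L$ is strongly convex on vectors supported on $J$. So $\widetilde\theta$ exists, is unique, and $u=\widetilde\theta-\theta_0$ satisfies $\|u\|\le K\|U_J\|$. Applying (6) on $\mathcal N_0$ gives
$$\|u\|\le K(\tau+b)\le K\tau.\tag{9}$$
Now write $\nabla\mathcal L(\widetilde\theta)=-U+\int_0^1\nabla^2\mathcal L(\theta_0+tu)u\,dt$. Lemma A.1, with $g=\psi''/C_\psi$ and radius $K\tau$, yields
$$\nabla\mathcal L(\widetilde\theta)=-U+\bar Qu_J+\Xi,\qquad\sup_{w\in\mathcal U_k}|w^T\Xi|\le K\tau^2.\tag{10}$$
The left side vanishes on $J$, so
$$u_J=Q^{-1}(U_J-\Xi_J).\tag{11}$$

**Step 2: the oracle is the estimator.** Take $k=1$ and $n\tau^2=D+L$. By (5) and (10), $\|\Xi_J\|+|\Xi|_\infty=o(\delta)$.

Each block norm of $U$, $Q^{-1}U_J$ or $\bar QQ^{-1}U_J$ is bounded by the maximum of at most $5^N$ averages $P_n\varepsilon_0W^Tw$, with nonrandom $\|w\|\le K$. There are at most $3p5^N\le e^{KL}$ such averages, and each has mean $O(b)$. By (6) with $x=L$, together with (10) and (11),
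$$|u|_\infty+|\nabla\mathcal L(\widetilde\theta)|_\infty\le K(\delta+b)\le\min(c_*,1/2)\,\lambda$$
with probability $1-O(e^{-L})$. Condition (B6) now gives $|\widetilde\theta|_1\le R$ and $\|\widetilde\theta_{[j]}\|\ge\gamma\lambda$ for $j\in\mathcal S$. Lemma A.3 proves the first assertion.

**Step 3: the remainder.** Take $k=0$ and let $n\tau^2/D\to\infty$ arbitrarily slowly. Step 1 gives $\|u\|=O_p(\sqrt{D/n})$ and $\|\Xi_J\|=O_p(D/n)$. Also,
$$E\|U_J-EU_J-P_n\varepsilon W_J\|^2\le Kb^2D/n=o(D^2/n^2).$$
So (11) gives (3) with $\Delta=Q^{-1}EU_J$.

Lemma A.4, with $\zeta=\varepsilon\Sigma^{-1/2}W_J$ and $c=0$, shows that the leading term of (3) has exact order $\sqrt{D/n}$ in probability. The other terms are of smaller order by (B3) and (5). ∎

### Proof of Theorem 2

By Theorem 1, we may replace $\widehat\theta$ by $\widetilde\theta$ and discard all coordinates outside $J$. Put $F=V^{-1/2}A$. Since $FQ^{-1}\Sigma Q^{-1}F^T=I$, we have $\|F\|\le K$. Lemma A.4 applies to $\zeta=\varepsilon FQ^{-1}W$ and proves the assertion about $T_0$.

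By (3), $T=\widehat\xi^{\,T}\Omega^{-1}\widehat\xi$, where
$$\Omega=F\widehat Q^{-1}\widehat\Sigma\widehat Q^{-1}F^T,\qquad\widehat\xi=\xi+c_n+c_n'+O_p(D/\sqrt n).\tag{12}$$
Here $c_n'=\sqrt nF\Delta$ is nonrandom and $\|c_n'\|\le K\sqrt n\,b=o(\sigma)$. Put $y=(\xi+c_n)/\sigma$. By (5),
$$\widehat\xi/\sigma=y+o_p(1),\qquad\|y\|^2=T_0/\sigma^2=O_p(1).\tag{13}$$
It remains to control $\Omega$.

**Step 1: the residuals.** Let $\mathcal L_i$ be $\mathcal L$ with its $i$th summand deleted, and let $\theta^i$ be its minimizer. Let $\mathcal E_i$ be the event that $n^{-1}\sum_{l\ne i}W_lW_l^T$ has eigenvalues in $[1/K,K]$ and $\|\theta^i-\theta_0\|\le1$. This event is independent of observation $i$. Apply Lemma A.2 and (9) to the other $n-1$ observations, with $(n-1)\tau^2=D+2\log n$. This gives $\Pr(\mathcal E_i^c)=O(n^{-2})$, so $\mathcal E=\bigcap_i\mathcal E_i$ has probability tending to one.

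We have $\nabla\mathcal L_i(\theta^i)=0$ and $\nabla\mathcal L_i(\widetilde\theta)=\widehat\varepsilon_iW_i/n$. Convexity gives $\widehat\varepsilon_iW_i^T(\widetilde\theta-\theta^i)\ge0$. Thus $\widehat\varepsilon_i$ and $\psi'(W_i^T\widetilde\theta)-\psi'(W_i^T\theta^i)$ do not have opposite signs. Adding them shows that
$$|\widehat\varepsilon_i|\le|Y_i-\psi'(W_i^T\theta^i)|\le|\varepsilon_{0i}|+C_\psi|W_i^T(\theta^i-\theta_0)| .$$
Conditioning on the other observations, we obtain
$$\|\widehat\varepsilon_i1_{\mathcal E}\|_{\psi_2}\le K.\tag{14}$$

**Step 2: the sandwich matrix.** For $\ell\ge1$, let $\widehat\Sigma_\ell=P_n\min(\widehat\varepsilon^2,\ell)WW^T$. The function $t\mapsto\min[\{Y-\psi'(t)\}^2,\ell]$ is bounded by $\ell$ and is $2C_\psi\sqrt\ell$-Lipschitz. Since $\|\widetilde\theta-\theta_0\|=O_p(\sqrt{D/n})$, Lemma A.1 with $k=0$ gives
$$\|\widehat Q-Q\|=O_p(\sqrt{D/n}),\qquad\|\widehat\Sigma_\ell-\Sigma\|=O_p(\ell\sqrt{D/n}+e^{-\ell/K}).\tag{15}$$
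The last term bounds the effect of truncating $\varepsilon^2$ in $\Sigma$, by the Cauchy–Schwarz inequality.

Take $\ell$ to be a large multiple of $\log n$. By (14), $\widehat\Sigma_\ell=\widehat\Sigma$ with probability tending to one. Therefore
$$\|\widehat\Sigma-\Sigma\|+\|\Omega-I\|=O_p(\kappa),\qquad\kappa=\sqrt{D/n}\,\log n.\tag{16}$$

**Step 3: the conclusions.** If $\kappa\to0$, then (13) and (16) give $T-T_0=o_p(\sigma^2)$. Step 4 proves this without the restriction on $\kappa$.

To deduce (4), pass to a subsequence along which $\sigma$ is bounded or tends to infinity. In the first case, $T-T_0=o_p(1)$ and Lemma A.4 applies. In the second, $\chi^2(rN,\nu)/\sigma^2$, $T_0/\sigma^2$ and $T/\sigma^2$ all tend to one in probability. Both probabilities in (4) then tend to zero.

Under the conditions of (b), $\kappa\sigma\to0$ and $D/\sqrt n\to0$. By (12) and (16),
$$T-T_0=2\xi^Tc_n'+2c_n^Tc_n'+\|c_n'\|^2+o_p(\sigma).$$
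The first term has standard deviation $2\|c_n'\|=o(\sigma)$. The next two are $O(b\sqrt{n\nu}+nb^2)=o(\sigma)$. Lemma A.4 proves (b).

**Step 4: nearly $n$ basis functions.** By (5), $\kappa\to0$ whenever $N=O(n/\log^4n)$. This step is needed only for larger $N$.

Take $\ell=(n/D)^{1/4}$ in (15), so that $\ell\to\infty$ and $\|\widehat\Sigma_\ell-\Sigma\|=o_p(1)$. Since $\widehat\Sigma\succeq\widehat\Sigma_\ell$, we have $\Omega\succeq\{1-o_p(1)\}I$. Combine this with (13) and the inequality $x^T\Omega^{-1}x\ge2y^Tx-y^T\Omega y$ to get
$$2\|y\|^2-y^T\Omega y-o_p(1)\le T/\sigma^2\le\|y\|^2+o_p(1).$$
With $a=\widehat Q^{-1}F^Ty$, we have $\|a\|=O_p(1)$ and
$$y^T\Omega y=a^T\widehat\Sigma a\le\|y\|^2+o_p(1)+\ell^{-1}P_n\widehat\varepsilon^4(W^Ta)^2 .$$
By (14), $P_n\widehat\varepsilon^8=O_p(1)$. It therefore suffices to prove $P_n(W^Ta)^4=O_p(1)$.

Work on $\mathcal E$, where $\|W_l\|\le K\sqrt n$ for all $l$. Call a family of variables *tame* if its absolute moments of each order, restricted to $\mathcal E$, are uniformly bounded. Averages and fixed sums and products of tame families are tame. Let $H_i=\nabla^2\mathcal L_i(\theta^i)$, and for $l\ne i$ put
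$$g_{il}=n^{-1/2}W_l^TH_i^{-1}W_i,\qquad f_{il}=\sqrt n\,\{\psi''(W_l^T\widetilde\theta)-\psi''(W_l^T\theta^i)\}.$$
The $\widehat\varepsilon_i$ are tame by (14). The $g_{il}$ are tame by conditioning on all observations but the $i$th.

Consider the Newton step $\theta'=\theta^i+\widehat\varepsilon_iH_i^{-1}W_i/n$. The linear term in the expansion of $\nabla\mathcal L_i(\theta')$ about $\theta^i$ is exactly $\nabla\mathcal L_i(\widetilde\theta)$. Strong convexity, the bound on $\psi'''$ and the Cauchy–Schwarz inequality give
$$n\|\widetilde\theta-\theta'\|\le Kn\|\nabla\mathcal L_i(\widetilde\theta)-\nabla\mathcal L_i(\theta')\|\le K\widehat\varepsilon_i^2\Big(n^{-1}\sum_{l\ne i}g_{il}^4\Big)^{1/2}.$$
Since $|f_{il}|\le K(|\widehat\varepsilon_ig_{il}|+n\|\widetilde\theta-\theta'\|)$, the $f_{il}$ are tame.

Now write
$$\widehat Q=H_i+n^{-1}\psi''(W_i^T\widetilde\theta)W_iW_i^T+n^{-3/2}\sum_{l\ne i}f_{il}W_lW_l^T,$$
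and multiply $\widehat Qa=F^Ty$ by $W_i^TH_i^{-1}$. The first two terms give $W_i^Ta$ times a number that is at least one. Applying the Cauchy–Schwarz inequality to the third term,
$$|W_i^Ta|\le|W_i^TH_i^{-1}F^Ty|+K\|a\|\Big(n^{-1}\sum_{l\ne i}f_{il}^2g_{il}^2\Big)^{1/2}.$$
The last factor is tame. In the first term, split off the $i$th summand of $\xi$. It contributes at most $K|\varepsilon_i|\|W_i\|^2/(\sigma\sqrt n)$, whose $L^4$ norm is $O\{D/(\sigma\sqrt n)\}=o(1)$. The rest of $y$ is independent of observation $i$, so its contribution has bounded fourth moment on $\mathcal E$ by (8).

Averaging over $i$ and using Markov's inequality gives $P_n(W^Ta)^4=O_p(1)$. ∎

## References

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 311–323.

Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 1207–1223.

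DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.

El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110, 14557–14562.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42, 819–849.

Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* 47, 3069–3098.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high dimensional generalized linear models. arXiv:2408.00270.

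Jin, H. and Jiang, F. (2024). High dimensional test for functional covariates. arXiv:2405.08912.

Loh, P.-L. and Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2455–2482.

Pouzo, D. (2015). Bootstrap consistency for quadratic forms of sample averages with increasing dimension. *Electron. J. Stat.* 9; arXiv:1411.2701.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* 47, 2671–2703.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

Wu, J., Luo, S. and Zhang, J.-T. (2026). High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction. arXiv:2612.26656.

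Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Xue, K. and Yao, F. (2021). Hypothesis testing in large-scale functional linear regression. *Statist. Sinica* 31, 1101–1123.

Xue, K. and Zhang, R. (preprint). Inference on large-scale generalized functional linear model. *Statist. Sinica*, doi:10.5705/ss.202023.0356.
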